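\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\cond}[2]{\mathbb{E}\left[\left. #1 \right\vert #2 \right]}
\newcommand{\mcol}{\mathrm{col}}

\title{Local Geometry, Batch Size and Stochastic Gradient Descent:\\ A Short Proof of the Step Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patel derived step size thresholds for the convergence and divergence of mini-batch stochastic gradient descent (SGD) on a stochastic quadratic problem, for both homogeneous and inhomogeneous minimizers. We give a short, self-contained proof of both theorems. We compare the expected change in the error with the squared gradient, so that the classical argument for gradient descent applies with each eigenvalue $\lambda$ replaced by $\lambda+b/\lambda$, where $b$ measures the noise. The inhomogeneous case then follows from the triangle inequality, for a wider range of step sizes than in the original. The printed statements need four small corrections, each of which we justify by a counterexample.
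\end{abstract}

\noindent\textbf{AMS classification:} 90C15; 90C30

\section{Introduction}

Stochastic gradient descent (SGD) with small batches has been observed to select flatter minimizers than SGD with large batches \cite{keskar}. Patel \cite{patel} explained this by analyzing SGD with batch size $k$ (SGD-$k$) on a stochastic quadratic problem. His main result gives step size thresholds, depending on $k$ and on the geometry, below which the expected error contracts and above which it expands. The result has two parts: \cite[Theorem 3.8]{patel} treats homogeneous minimizers, at which the sampled gradients all vanish, and \cite[Theorem 3.12]{patel} treats inhomogeneous ones.

Much work on the stability of SGD has followed \cite{wumae,maying,wuwangsu,mulayoff}. In particular, for finite sums and a constant step size, Mulayoff and Michaeli \cite{mulayoff} found the exact threshold for bounded second moments, and showed that it is the same for both kinds of minimizer. Their proof uses the spectral theory of sums of Kronecker products, and their conclusions concern long-run behavior. Patel's theorems are one-step inequalities for variable step sizes, and we know of no proof of them other than the original.

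\subsection{The Original Argument}

The proof in \cite{patel} uses six lemmas and has two sources of complexity. First, it compares the new error with the old error. The extremal eigenvalue in this comparison depends on the step size, so each theorem requires a case analysis that reconciles ranges of step sizes with ranges of batch sizes. Second, it expands the variance of the gradient. In the inhomogeneous case this produces a cross term, which is controlled by three lemmas involving pseudo-inverses, followed by an auxiliary parameter and a completion of the square.

\subsection{Main Contribution}

We remove both difficulties. When the change in the error is compared with the squared gradient, the extremal eigenvalue does not depend on the step size, and the thresholds can be read off from a single inequality. When the noise is measured by its standard deviation, the triangle inequality applies and no cross term appears. The proof uses no outside result. It also shows that the convergence threshold need not shrink for an inhomogeneous minimizer, and that the local expansion near such a minimizer holds above any positive threshold.

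The tools are standard, and our contribution is their use to shorten the proof. The one-step identity (Lemma \ref{lemma:step}) is \cite[Lemma 3.6]{patel} with the variance left unexpanded. It appears in this form in McCandlish et al.\ \cite{mccandlish}, who use it to find the largest step size that reduces the loss at a given point (see also \cite{leejang}). It also appears in Wu, Wang and Su \cite{wuwangsu}, who combine it with a lower bound on the noise to prove exponential escape. Comparison with the squared gradient is the usual descent lemma technique \cite[\S 4]{bottou}. Bounding the noise by a multiple of the error plus the noise at the minimizer is familiar from expected smoothness \cite{gower}.

\subsection{Outline}

In \S\ref{section:classical}, we recall the argument for gradient descent. In \S\ref{section:main}, we set up the stochastic problem, prove the two theorems, and compare them with the statements in \cite{patel}. In \S\ref{section:conclusion}, we summarize.

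\section{Classical Gradient Descent} \label{section:classical}

Let $H$ be positive definite with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$. The function $\frac12\theta'H\theta$ has gradient $g=H\theta$, and a gradient step of size $C$ changes the error $\theta'H\theta$ by
\[
-2C\norm{g}^2+C^2g'Hg .
\]
This change lies between $C(C\lambda_m-2)\norm{g}^2$ and $C(C\lambda_1-2)\norm{g}^2$. Since $\norm{g}^2\ge\lambda_m\theta'H\theta$, the error contracts geometrically if $0<C<2/\lambda_1$, and expands geometrically if $C<0$ or $C>2/\lambda_m$. For SGD-$k$, the only difference will be a variance term added to $g'Hg$.

\section{The Step Size Thresholds} \label{section:main}

We first describe the problem and bound its curvature and noise (\S\ref{subsection:problem}). We then prove the theorems (\S\ref{subsection:analysis}) and recover their original formulations (\S\ref{subsection:original}).

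\subsection{The Stochastic Quadratic Problem} \label{subsection:problem}

\begin{problem}[Quadratic Problem] \label{problem}
Let $Q\in\mathbb{R}^{p\times p}$ be a random symmetric positive semidefinite matrix, and let $r$ be a random vector that lies in the column space $\mcol(Q)$ almost surely. Suppose that $H=\E{Q}$ is finite and nonzero, and that $\E{QHQ}$ and $\E{r'Hr}$ are finite. Given independent copies $(Q_i,r_i)$ of $(Q,r)$, find a minimizer $\theta^*$ of $\frac12\theta'H\theta+\E{r}'\theta$.
\end{problem}

\begin{definition}[Homogeneous and Inhomogeneous Minimizers]
A minimizer $\theta^*$ is homogeneous if $Q\theta^*+r=0$ almost surely, that is, if it almost surely minimizes $\frac12\theta'Q\theta+r'\theta$. It is inhomogeneous otherwise.
\end{definition}

Let $\lambda_1\ge\cdots\ge\lambda_m>0$ be the nonzero eigenvalues of $H$. We write $\norm{\cdot}$ for the Euclidean norm, and we give random vectors the seminorm $\norm{X}_H=\E{X'HX}^{1/2}$. As in \cite{patel}, $s_Q$ and $t_Q$ are the infimum and the supremum of
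\begin{equation} \label{eqn:st}
\frac{v'\left(\E{QHQ}-H^3\right)v}{v'Hv}=\frac{\norm{(Q-H)v}_H^2}{v'Hv}
\end{equation}
over all $v$ with $v'Hv\ne0$. Fix a minimizer $\theta^*$, so that $H\theta^*+\E{r}=0$. The error, the expected gradient and the noise level at a point $\theta$ are
\[
e=(\theta-\theta^*)'H(\theta-\theta^*),\qquad
g=H(\theta-\theta^*)=\E{Q\theta+r},\qquad
\nu=\norm{Q\theta+r-g}_H .
\]
The noise level at $\theta^*$ is $\sigma=\norm{Q\theta^*+r}_H$. Finally, for $b\ge0$, let
\[
\kappa_b(\lambda)=\lambda+\frac{b}{\lambda},\qquad
\ell(b)=\min_{1\le i\le m}\kappa_b(\lambda_i),\qquad
L(b)=\max_{1\le i\le m}\kappa_b(\lambda_i).
\]
The numbers $\ell(b)$ and $L(b)$ take over the roles of $\lambda_m$ and $\lambda_1$ in \S\ref{section:classical}.

\begin{lemma} \label{lemma:curvature}
For every $\theta$ and every $b\ge0$,
\[
\lambda_me\le\norm{g}^2\le\lambda_1e
\qquad\text{and}\qquad
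\ell(b)\norm{g}^2\le g'Hg+be\le L(b)\norm{g}^2 .
\]
\end{lemma}
\begin{proof}
Let $w_1,\ldots,w_m$ be the squared coordinates of $g$ in an orthonormal eigenbasis of $\mcol(H)$. Then $\norm{g}^2=\sum_iw_i$, $e=\sum_iw_i/\lambda_i$, and $g'Hg+be=\sum_i\kappa_b(\lambda_i)w_i$.
\end{proof}

\begin{lemma} \label{lemma:noise}
We have $0\le s_Q\le t_Q<\infty$, and the following hold for every $\theta$.
\begin{enumerate}
\item If $\theta^*$ is homogeneous, then $s_Qe\le\nu^2\le t_Qe$.
\item If $\theta^*$ is inhomogeneous, then $\sigma>0$ and $|\nu-\sigma|\le\sqrt{t_Qe}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Hv=0$, then $\E{v'Qv}=0$, so $Qv=0$ almost surely. Hence the numerator and denominator in (\ref{eqn:st}) depend only on the component of $v$ in $\mcol(H)$, where $H$ is positive definite. It follows that $0\le s_Q\le t_Q<\infty$ and
\[
s_Qe\le\norm{(Q-H)(\theta-\theta^*)}_H^2\le t_Qe .
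\]
Both bounds on $\nu$ now follow, the second by the triangle inequality, from
\[
Q\theta+r-g=(Q-H)(\theta-\theta^*)+(Q\theta^*+r).
\]
The first sentence of the proof, applied to a basis of the null space of $H$, also gives $Q\theta^*+r\in\mcol(Q)\subset\mcol(H)$ almost surely. So $\sigma=0$ only if $\theta^*$ is homogeneous.
\end{proof}

\subsection{SGD-$k$ on the Quadratic Problem} \label{subsection:analysis}

\begin{definition}[SGD-$k$]
Given $\theta_0\in\mathbb{R}^p$ and deterministic real step sizes $C_1,C_2,\ldots$, the iterates of SGD-$k$ are
\[
\theta_{N+1}=\theta_N-\frac{C_{N+1}}{k}\sum_{i=Nk+1}^{(N+1)k}(Q_i\theta_N+r_i).
\]
\end{definition}

We write $e_N,g_N,\nu_N$ for the functions $e,g,\nu$ evaluated at $\theta_N$, and we abbreviate $C_{N+1}$ to $C$. Statements about conditional expectations hold almost surely.

\begin{lemma} \label{lemma:step}
For every $N\ge0$, $\E{e_N}$ is finite and
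\begin{equation} \label{eqn:step}
\cond{e_{N+1}}{\theta_N}-e_N=-2C\norm{g_N}^2+C^2\left(g_N'Hg_N+\frac{\nu_N^2}{k}\right).
\end{equation}
\end{lemma}
\begin{proof}
Write $\theta_{N+1}-\theta^*=(\theta_N-\theta^*-Cg_N)-Cz$. Given $\theta_N$, the vector $z$ is the average of $k$ independent centered vectors, each of seminorm $\nu_N$. Therefore
\[
\cond{e_{N+1}}{\theta_N}=(\theta_N-\theta^*-Cg_N)'H(\theta_N-\theta^*-Cg_N)+C^2\nu_N^2/k,
\]
which expands to (\ref{eqn:step}). By the two preceding lemmas, this is at most a constant times $1+e_N$, so finiteness follows by induction.
\end{proof}

\begin{theorem}[Homogeneous Minimizer] \label{theorem:hom}
Let $\theta^*$ be homogeneous, and put $L=L(t_Q/k)$ and $\ell=\ell(s_Q/k)$.
\begin{enumerate}
\item If $0<C<2/L$, then
\[
\cond{e_{N+1}}{\theta_N}\le\big(1-\lambda_mC(2-CL)\big)e_N .
\]
Thus $\E{e_{N+1}}<\E{e_N}$ unless $\E{e_N}=0$, and $\E{e_N}$ decays exponentially to zero if the step sizes lie in a compact subset of $(0,2/L)$.
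\item If $C<0$ or $C>2/\ell$, then
\[
\cond{e_{N+1}}{\theta_N}\ge\big(1+\lambda_mC(C\ell-2)\big)e_N .
\]
Thus there is a deterministic $\rho_N>1$ such that $\cond{e_{N+1}}{\theta_N}>\rho_Ne_N$ whenever $e_N>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Insert $s_Qe_N\le\nu_N^2\le t_Qe_N$ into (\ref{eqn:step}) and apply Lemma \ref{lemma:curvature}:
\begin{equation} \label{eqn:sandwich}
C(C\ell-2)\norm{g_N}^2\le\cond{e_{N+1}}{\theta_N}-e_N\le C(CL-2)\norm{g_N}^2 .
\end{equation}
In part 1 the coefficient on the right is negative, and in part 2 the coefficient on the left is positive. In both cases, conclude with $\norm{g_N}^2\ge\lambda_me_N$.
\end{proof}

For an inhomogeneous minimizer, the upper bound acquires an additive term. The lower bound rests on a simpler fact: as $\theta_N$ approaches $\theta^*$, the gradient vanishes and the noise does not.

\begin{theorem}[Inhomogeneous Minimizer] \label{theorem:inhom}
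Let $\theta^*$ be inhomogeneous.
\begin{enumerate}
\item Fix $a>t_Q$ and $\psi>a\sigma^2/(a-t_Q)$, and put $L=L(a/k)$. If $0<C<2/L$, then
\[
\E{e_{N+1}}<\rho_N\E{e_N}+C^2\frac{\psi}{k},
\]
where $\rho_N=1-\lambda_mC(2-CL)$ satisfies $0<1-\lambda_m/L\le\rho_N<1$.
\item If $C_N\ge0$, $C_N\to0$ and $\sum_NC_N=\infty$, then $\E{e_N}\to0$.
\item For every $c>0$ there is a $\delta>0$, independent of $N$ and of the step sizes, with the following property. If $C<0$ or $C\ge c$, then, whenever $\norm{g_N}<\delta$,
\[
\cond{e_{N+1}}{\theta_N}\ge(1+\lambda_m|C|)\,e_N+C^2\frac{\sigma^2}{8k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, Lemma \ref{lemma:noise} and the Cauchy--Schwarz inequality give
\[
\nu_N^2\le\left(\sqrt{t_Qe_N}+\sigma\right)^2\le\big(t_Q+(a-t_Q)\big)\left(e_N+\frac{\sigma^2}{a-t_Q}\right)<ae_N+\psi .
\]
So the upper bound in (\ref{eqn:sandwich}) holds strictly, with the present $L$, once $C^2\psi/k$ is added to it. Use $\norm{g_N}^2\ge\lambda_me_N$ and take expectations. The bounds on $\rho_N$ hold because $0<C(2-CL)\le1/L$ and $L>\lambda_m$.

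For part 2, we use the standard argument for such recursions (cf.\ \cite[\S 2.2]{polyak}). Fix $\epsilon>0$. For all large $N$, we have $CL\le1$ and $C\psi/k\le\lambda_m\epsilon$, so part 1 gives
\[
\E{e_{N+1}}-\epsilon\le(1-\lambda_mC_{N+1})\left(\E{e_N}-\epsilon\right),
\]
which also holds when $C_{N+1}=0$. These factors lie in $(0,1]$, and their product tends to zero because $\sum_NC_N=\infty$. Hence $\limsup_N\E{e_N}\le\epsilon$.

For part 3, choose $\delta$ so that $t_Q\delta^2/\lambda_m\le\sigma^2/4$ and $3\delta^2/c\le\sigma^2/(8k)$. If $\norm{g_N}<\delta$, then $e_N\le\delta^2/\lambda_m$, so $\nu_N\ge\sigma/2$ by Lemma \ref{lemma:noise}. The hypothesis on $C$ gives $2C+|C|\le3C^2/c$. Dropping $g_N'Hg_N$ from (\ref{eqn:step}) and using $\lambda_me_N\le\norm{g_N}^2$, we obtain
\begin{align*}
\cond{e_{N+1}}{\theta_N}-(1+\lambda_m|C|)e_N
&\ge C^2\frac{\sigma^2}{4k}-(2C+|C|)\norm{g_N}^2\\
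&\ge C^2\left(\frac{\sigma^2}{4k}-\frac{3\delta^2}{c}\right)\ge C^2\frac{\sigma^2}{8k}. \qedhere
\end{align*}
\end{proof}

\subsection{The Original Statements} \label{subsection:original}

The thresholds in \cite{patel} are given by cases, which record where $L(b)$ and $\ell(b)$ are attained. To see this, note that
\[
\kappa_b(\lambda)-\kappa_b(\mu)=(\lambda-\mu)\left(1-\frac{b}{\lambda\mu}\right).
\]
So the sequence $\kappa_b(\lambda_i)$ is nonincreasing while $\lambda_i\lambda_{i+1}>b$ and nondecreasing afterwards. Its maximum is at one of its two ends, which the same identity compares. With $\lambda_0=\infty$ and $\lambda_{m+1}=0$, this gives
\begin{align}
\frac{2}{L(b)}&=\frac{2\lambda_j}{\lambda_j^2+b}, &&\text{where $j=1$ if $b<\lambda_1\lambda_m$, and $j=m$ otherwise;} \label{eqn:L}\\
\frac{2}{\ell(b)}&=\frac{2\lambda_j}{\lambda_j^2+b}, &&\text{where $\lambda_j\lambda_{j+1}\le b<\lambda_{j-1}\lambda_j$.} \label{eqn:l}
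\end{align}
Taking $b=t_Q/k$ in (\ref{eqn:L}) and $b=s_Q/k$ in (\ref{eqn:l}) gives exactly the thresholds in \cite[(18)--(20)]{patel}. Thus Theorem \ref{theorem:hom} is \cite[Theorem 3.8]{patel}.

The convergence threshold of \cite[Theorem 3.12]{patel} uses $j=1$ if $k+1>t_Q/(\lambda_1\lambda_m)$ and $j=m$ otherwise. By (\ref{eqn:L}) with $b=t_Q/(k+1)$, it satisfies
\[
\frac{2\lambda_j}{(1+1/k)\lambda_j^2+t_Q/k}
=\min_i\frac{2\lambda_i}{\lambda_i^2+(t_Q+\lambda_i^2)/k}
\le\frac{2}{L\big((t_Q+\lambda_m^2)/k\big)} .
\]
It is therefore covered by Theorem \ref{theorem:inhom} with $a=t_Q+\lambda_m^2$. Taking $a$ close to $t_Q$ covers any positive step size below the homogeneous threshold.

The divergence threshold of \cite[Theorem 3.12]{patel} is $2(\lambda_j+\gamma)/(\lambda_j^2+s_Q/k)$, for a certain index $j$ and a parameter $\gamma>0$ with $4\gamma^2\le s_Q/k$. For all $j$ and $\gamma$, it exceeds $c=2\lambda_m/(\lambda_1^2+s_Q/k)$, so part 3 of Theorem \ref{theorem:inhom} applies. The constant $\sigma^2/(8k)$ does not depend on $N$, and for positive step sizes the expansion factor is at least $1+\lambda_mc$. Thus Theorem \ref{theorem:inhom} contains \cite[Theorem 3.12]{patel}.

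In this comparison we have made four corrections, without which the printed statements are false. The examples have $p=k=1$.
\begin{enumerate}
\item The strict inequalities in the homogeneous case require a nonzero error. If $\theta_0=\theta^*$, then $e_N=0$ for all $N$.
\item Exponential decay requires the step sizes to stay away from the threshold as well as from zero. If $Q=1$, $r=0$, $\theta_0=1$ and $C_N=2-(N+1)^{-2}$, then $e_N\to1/4$.
\item The numerator $2\lambda_j^2$ in \cite[(34)]{patel} should be $2\lambda_j$, as it is in the proof \cite[(39)]{patel}. If $Q=4$ and $r$ is uniform on $\{-1,1\}$, the printed bound allows $C=3/4$, for which $\E{e_{N+1}}=4\E{e_N}+9/4$.
\item The assumption that $\E{r'Qr}$ is finite in \cite[Problem 3.1]{patel} should concern $\E{r'Hr}$. If $Q$ is uniform on $(0,1)$ and $r=Q^{-1/2}$, the printed assumptions hold, yet $\E{e_1}=\infty$ whenever $C_1\ne0$. This affects only convergence in the inhomogeneous case. In the homogeneous case, $r=-Q\theta^*$ makes $\E{r'Hr}$ finite. If $\E{r'Hr}=\infty$, the divergence inequality of \cite[Theorem 3.12]{patel} holds because its left side is infinite.
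\end{enumerate}

This completes the proof of Patel's theorems, and we close with a supplement. Part 3 of Theorem \ref{theorem:inhom} applies even to small constant step sizes, for which part 1 keeps $\E{e_N}$ bounded. Local expansion alone therefore does not imply divergence (see \cite{andreyev} for this distinction). Above the homogeneous threshold, however, divergence follows from Theorem \ref{theorem:hom} by the standard device of running two copies of SGD on the same samples (see, e.g., \cite{dieuleveut}).

\begin{proposition}
Let $\theta^*$ be inhomogeneous and $\ell=\ell(s_Q/k)$. Suppose the step size is a constant $C$ with $C<0$ or $C>2/\ell$, and let $\rho=1+\lambda_mC(C\ell-2)>1$. Then, for every $\theta_0$, there is a $\beta>0$ such that $\E{e_N+e_{N+1}}\ge\beta\rho^N$ for all $N\ge0$.
\end{proposition}
\begin{proof}
Let $\tilde\theta_1=\theta_0$, and for $N\ge1$ update $\tilde\theta_N$ with the batch that updates $\theta_N$. Then $\tilde\theta_{N+1}$ has the same distribution as $\theta_N$. Given $\theta_1$, the differences $y_N=\theta_N-\tilde\theta_N$ are iterates of SGD-$k$ for the pair $(Q,0)$, for which $0$ is a homogeneous minimizer. By Theorem \ref{theorem:hom} and the triangle inequality,
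\[
\rho^N\norm{y_1}_H^2\le\norm{y_{N+1}}_H^2\le2\E{e_{N+1}}+2\E{e_N}.
\]
Finally, $\norm{y_1}_H^2=C^2(g_0'Hg_0+\nu_0^2/k)$ is positive, because $g_0'Hg_0=0$ implies $e_0=0$, and then $\nu_0=\sigma>0$.
\end{proof}

\section{Conclusion} \label{section:conclusion}

We proved Patel's two theorems by the argument that is used for gradient descent. For a homogeneous minimizer, sampling replaces an eigenvalue $\lambda$ by $\lambda+t_Q/(k\lambda)$ in the upper bound and by $\lambda+s_Q/(k\lambda)$ in the lower bound, and the batch size regimes record which eigenvalue is extremal. For an inhomogeneous minimizer, the noise level stays within $\sqrt{t_Qe}$ of a positive constant, which gives both the convergence bound and the local expansion. Our results concern the quadratic problem only; the extension to nonconvex problems proposed in \cite{patel} is not addressed here.

\end{document}
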